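\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\trsp}{^\top}

\title{The variance penalty is asymptotically minimax\\ in convex stochastic programming\\ and mean-CVaR portfolio optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}
We find the asymptotic minimax regret of data-driven convex optimization, constant included, and show that penalizing the sample variance of the loss attains it. There are $n$ iid observations and $d$ decision variables. The loss is convex, bounded and Lipschitz at scale $M$, and its standard deviation at the optimal decision is at most $\sigma$. If $d\to\infty$ and $d/n\ll\sigma^2/M^2\ll1$, the minimax regret is $(\frac12+o(1))\,\sigma\sqrt{d/n}$. The lower bound covers every decision rule and is built from a random code. In the same regime, a standard deviation penalty or a $\chi^2$ ambiguity set calibrated from $(n,d,\sigma,M)$ alone has at least twice this worst-case regret, and the unpenalized solution loses an unbounded factor. For mean-CVaR optimization with $p$ assets, bounded portfolio returns and $1\ll p\ll n(1-\beta)$, a tail variance penalty has regret at most $(\frac12+o(1))\,s\sqrt{p/(n(1-\beta))}$. Here $s$ is, for pure CVaR, the standard deviation of the optimal portfolio's tail losses. No rule achieves a smaller constant uniformly over return bounds and convex constraint sets. This answers, in the minimax sense, the question of El Karoui, Lim and Vahn whether optimal penalty functions exist.

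\section{Introduction}

A decision fitted to a finite sample tends to exploit the noise in that sample. The problem is acute for Conditional Value-at-Risk (CVaR) at level $\beta$, whose estimate rests on only $n(1-\beta)$ observations. \citet{ELV} proposed performance-based regularization (PBR) as a remedy: penalize the sample variance of the estimated performance of each decision. They supported the method with a central limit theorem and simulations, and \citet{BEL} developed it further. The first of these papers leaves two questions open. Is any penalty function optimal? And what does PBR achieve outside the portfolio problem?

Variance penalties have since been studied from several sides. \citet{MP} analyze a standard deviation penalty for general bounded losses. \citet{DN} replace it by a convex program, the worst case over a $\chi^2$ ball, and \citet{GKL18} relate such robust programs to mean-variance objectives. For Lipschitz losses in $d$ variables, the covering number bounds of this literature give regret of order $\sigma\sqrt{d\log n/n}$, where $\sigma^2$ is the variance of the loss at the optimum. \citet{XZ} obtain optimal variance-dependent rates for rich function classes. These are results about orders of magnitude, and do not show that one penalty is best. \citet{BV} prove that a variance correction is optimal for a different criterion, the probability that the realized cost exceeds the predicted cost.

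Sharp results on regret have concerned a fixed problem as $n\to\infty$. There, under smoothness conditions, regularization cannot improve on sample average approximation (SAA) to first order [\citet{Lam}], although an oracle can gain a term of order $n^{-2}$ [\citet{GKL21}]. \citet{YY} show that SAA attains the sharp local minimax constant at smooth instances of linear problems. \citet{ZY} study efficient empirical risk criteria for elliptical returns. This theory does not say what to do when the objective may be nearly flat in many directions, which is when estimation risk is most severe.

In this paper we solve the minimax problem that includes such objectives. Consider all convex programs in $d$ variables whose loss is bounded and Lipschitz at scale $M$, with variance at most $\sigma^2$ at the optimum. When $d\to\infty$ and $d/n\ll\sigma^2/M^2\ll1$, we prove that
\[
\text{minimax regret}=\Big(\frac12+o(1)\Big)\,\sigma\sqrt{\frac dn},
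\]
and that the minimax rule can be taken to be PBR with penalty $\frac{1}{2\sigma}\sqrt{d/n}$ times the sample variance. The statement is of the type of \citet{Pinsker}: an exact constant together with a simple rule that attains it. The constant separates methods that rates cannot. A standard deviation penalty or a $\chi^2$ ball, calibrated from $(n,d,\sigma,M)$, needs asymptotically at least four times as many observations for the same worst-case regret. Knowledge of $\sigma$ can be replaced by validation if $\log\log n=o(d)$. For mean-CVaR portfolios with bounded returns we obtain the same constant, with $n(1-\beta)$ in place of $n$. The penalty that achieves it is the variance \emph{within} the tail, which is only one part of the variance of the CVaR estimator.

The upper bound splits the loss into a tangent and a nonnegative remainder, an idea we take from \citet{CLY}. It treats the tangent as an offset process in the sense of \citet{LRS}. The lower bound cannot be read off from the usual Fano or Assouad arguments, which lose constants. We instead hide the optimal decision in a spherical code [\citet{Shannon}] whose rate is just above capacity. That such codes behave like Gaussian signals for estimation is known in information theory [\citet{MGS}]. To our knowledge, their use as least favorable convex programs is new, as is the exact constant.

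Sec.~\ref{sec:setup} sets up the problem and Sec.~\ref{sec:pbr} defines the penalized programs. Sec.~\ref{sec:theory} states the results, whose proofs are in the appendices.

\section{Convex stochastic programs and mean-CVaR portfolios}\label{sec:setup}

\textbf{Notations.} We write $Pf=\E f(X)$ and $P_nf=n^{-1}\sum_i f(X_i)$. The symbols $\Var_n$ and $\Cov_n$ denote variance and covariance under $P_n$, and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line. Minimizers are chosen measurably, and a \emph{rule} is any measurable, possibly randomized, map from the sample to the feasible set.

\subsection{Setup}

A decision $\theta$ in a compact convex set $\Theta\subset\R^d$ incurs the loss $\ell_\theta(X)=\ell(\theta,X)$. The law $P$ of $X$ is unknown, and we observe iid copies $X_1,\dots,X_n$. Put
\[
R(\theta)=P\ell_\theta,\qquad V(\theta)=\Var(\ell_\theta).
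\]
The \emph{regret} of a decision $\theta$ is $R(\theta)-\min_\Theta R$.

\begin{assumption}\label{as:1}
For every $x$, the function $\ell(\cdot,x)$ is convex. There is a norm $\|\cdot\|$ in which $\Theta$ has diameter at most $1$ and
\[
|\ell(\theta,x)|\le M,\qquad |\ell(\theta,x)-\ell(\theta',x)|\le M\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in\Theta\text{ and all }x.
\]
\end{assumption}

The norm is arbitrary and none of our rules uses it. We assume neither smoothness nor a unique minimizer.

The main example is the mean-CVaR problem with the mean constraint dualized. Let $W\subset\{w\in\R^p:w\trsp1_p=1\}$ be compact and convex, and let $L_w=-w\trsp X$ be the portfolio loss. Suppose $|L_w|\le K$ for all $w\in W$. For $\beta\in[1/2,1)$, $\eps=1-\beta$ and $\lambda_0\ge0$, the investor minimizes
\begin{equation}\tag{CVaR-pop}
F(w)=CVaR(L_w;\beta)+\lambda_0\E L_w .
\end{equation}
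By \citet{RU}, $F(w)=\min_{|\alpha|\le K}R(\alpha,w)$ for the loss
\begin{equation}\label{eq:cvarloss}
\ell_{(\alpha,w)}=\alpha+\zeta_{(\alpha,w)}+\lambda_0L_w,\qquad \zeta_{(\alpha,w)}=\eps^{-1}(L_w-\alpha)^+ .
\end{equation}
Let $\|w\|_W$ be the norm with unit ball $W-W$ on the span of that set. Then Assumption~\ref{as:1} holds with $d\le p$, with the norm $\max(|\alpha|/(2K),\|w\|_W)$, and with $M$ equal to $M_0:=(6/\eps+2\lambda_0)K$.

\subsection{Estimation risk as minimax regret}

Given $(\Theta,\ell)$, let $\mathcal P_\sigma$ be the set of laws under which some minimizer $\theta^*$ of $R$ has $V(\theta^*)\le\sigma^2$. The minimax regret is
\[
\mathcal R(n,d,\sigma,M)=\sup_{(\Theta,\ell)}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P_\sigma}\ \E\big[R(\hat\theta)-\min_\Theta R\big].
\]
The outer supremum is over programs satisfying Assumption~\ref{as:1}, and the infimum is over all rules. A rule may thus be tailored to $\Theta$, $\ell$, $\sigma$ and $M$. Every penalized or robust formulation is such a rule.

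We evaluate $\mathcal R$ along sequences for which
\begin{equation}\label{eq:regime}
d\to\infty,\qquad \frac{\sigma}{M}\to0,\qquad \frac{n\sigma^2}{dM^2}\to\infty .
\end{equation}
The last two conditions say that the variance, rather than the range of the loss, determines the difficulty. For example, (\ref{eq:regime}) holds if $1\ll d\ll n$ and $M/\sigma$ grows slowly enough.

\section{Performance-based regularization}\label{sec:pbr}

\subsection{General case}

For $\lambda>0$, the penalized solution is
\begin{equation}\tag{PBR}
\hat\theta_\lambda\in\underset{\theta\in\Theta}{\mathrm{argmin}}\ \ P_n\ell_\theta+\frac\lambda2\Var_n(\ell_\theta).
\end{equation}
The variance of a convex loss need not be convex. The sum is convex for small $\lambda$, however, as is familiar from its robust representation [\citet{GKL18}, \citet{DN}].

\begin{lemma}\label{lem:vi}
Let Assumption~\ref{as:1} hold, let $Q$ be a probability measure, and let $0\le\lambda\le1/(2M)$. Then $Q\ell_\theta+\frac\lambda2\Var_Q(\ell_\theta)$ is convex in $\theta$. Any minimizer $\theta^\circ$ satisfies
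\begin{equation}\label{eq:vi}
Q(\ell_{\theta^\circ}-\ell_\theta)\le\lambda\,\Cov_Q(\ell_{\theta^\circ},\,\ell_\theta-\ell_{\theta^\circ})\qquad\text{for all }\theta\in\Theta .
\end{equation}
\end{lemma}

\begin{proof}
The functional $\Phi(z)=Qz+\frac\lambda2\Var_Q(z)$ is convex. It is nondecreasing on functions bounded by $M$, because its gradient $1+\lambda(z-Qz)$ is nonnegative there. This proves convexity in $\theta$. It also gives, for $a\in[0,1]$,
\[
\Phi(\ell_{\theta^\circ})\le\Phi(\ell_{(1-a)\theta^\circ+a\theta})\le\Phi\big((1-a)\ell_{\theta^\circ}+a\ell_\theta\big).
\]
Differentiating the last expression at $a=0$ yields (\ref{eq:vi}).
\end{proof}

\subsection{Mean-CVaR case}

A \emph{tail event} of $w$ is an event $T$ of probability $\eps$ on which $L_w$ is at least its Value-at-Risk (VaR), and off which $L_w$ is at most its VaR. We adjoin an independent uniform variable if an atom has to be split. Define
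\begin{equation}\label{eq:s}
s(w)^2=(1+\lambda_0\eps)^2\,\Var(L_w\mid T)+\lambda_0^2\,\eps(1-\eps)\,\Var(L_w\mid T^c).
\end{equation}
This does not depend on the choice of $T$. For $\lambda_0=0$ it is the tail variance of \citet{FL}. In that case the asymptotic variance of the CVaR estimator, which \citet{ELV} penalize, is
\[
\frac{s(w)^2+\beta\,(CVaR-VaR)^2}{n\eps}.
\]
The second summand comes from the random number of tail observations. This is noise in a single direction, so it should not be charged once for each asset.

We remove it with one extra scalar variable. For $\theta=(\alpha,w)$ put
\[
\psi_\theta=(1-\eps)\zeta_\theta+\lambda_0\eps(\zeta_\theta+\alpha-L_w),
\]
and solve
\begin{equation}\tag{PBR-tail}
\min_{|\alpha|\le K,\ w\in W,\ 0\le b\le2M_0}\ \ P_n\ell_\theta+\frac\lambda2\Big[\Var_n(\ell_\theta)-2b\,P_n\psi_\theta+\eps(1-\eps)b^2\Big].
\end{equation}
To interpret the bracket, take $\lambda_0=0$ and suppose exactly $n\eps$ losses exceed $\alpha$. Its minimum over $b$ is then $\eps^{-1}$ times the sample variance of those losses. For small $\lambda M_0$ the problem is convex in $\theta$ for each $b$ (Appendix~\ref{app:cvar}), so it reduces to a one-dimensional search over convex programs.

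\section{Theory}\label{sec:theory}

\subsection{Preliminaries}

A simple model shows where the constant comes from. It is not used in the proofs. Suppose the empirical objective is $R(\theta)+\ip Z\theta$ with $R$ convex and $Z\sim\mathcal N(0,I_d/n)$, and suppose the variance of the loss is $|\theta|^2$. The optimality condition of the penalized problem gives
\[
R(\hat\theta)-R(\theta^*)\le\ip{Z+\lambda\hat\theta}{\theta^*-\hat\theta}\le\frac{|Z+\lambda\theta^*|^2}{4\lambda}.
\]
If $|\theta^*|=\sigma$, the right side has mean $\lambda\sigma^2/4+d/(4\lambda n)$. The minimum over $\lambda$ is $\frac12\sigma\sqrt{d/n}$.

For the converse, let $R$ be linear on the convex hull of a code, with its minimum at an unknown codeword, and let the signal and the noise have equal length. If the code is slightly too large to decode, the true codeword is lost among exponentially many that fit the data equally well. The normalized inner product of a typical one with the truth is $1/2$, so half of the attainable gain is lost.

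\subsection{An oracle inequality with the sharp constant}

\begin{theorem}\label{thm:oracle}
Let Assumption~\ref{as:1} hold. Let $\eta\in(0,1]$, $t\ge1$ and $0<\lambda\le c\eta^3/M$. With probability at least $1-e^{-t}$,
\[
R(\hat\theta_\lambda)+c\eta\lambda V(\hat\theta_\lambda)\le\min_{\theta\in\Theta}\Big\{R(\theta)+(1+\eta)\frac{\lambda V(\theta)}4\Big\}+\frac{(1+\eta)d+Ct/\eta}{4\lambda n}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The best $\lambda$ depends on the variance at the optimum, but it can be learned at negligible cost. Fix $\eta\in(0,1/4]$ and $t\ge1$. Hold out $m=\lceil\eta n\rceil$ observations, and compute $\hat\theta_\lambda$ from the others for each $\lambda$ in
\[
\Lambda=\big\{c\eta^3M^{-1}(1+\eta)^{-j}:0\le j\le\lceil\eta^{-1}\log n\rceil\big\}.
\]
Let $\bar R_\lambda$ and $\bar V_\lambda$ be the held-out mean and unbiased sample variance of the loss of $\hat\theta_\lambda$, and let $t'=t+\log(5|\Lambda|)$. Let $\hat\theta$ be the candidate with the smallest value of $\bar R_\lambda+(2t'\bar V_\lambda/m)^{1/2}$.

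\begin{theorem}\label{thm:valid}
Let Assumption~\ref{as:1} hold, let $n\ge2/\eta$, and put $d'=d+Ct'/\eta^2$. With probability at least $1-e^{-t}$,
\[
R(\hat\theta)\le\min_{\theta\in\Theta}\Big\{R(\theta)+\Big(\frac12+C\eta\Big)\sqrt{\frac{V(\theta)d'}{n}}\Big\}+\frac{CMd'}{\eta^3n}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Suppose (\ref{eq:regime}) holds and $\log\log n=o(d)$, and let $\eta\to0$ and $t\to\infty$ slowly. Then $\hat\theta$ has regret at most $(\frac12+o(1))\sigma\sqrt{d/n}$ with probability tending to one, without using $\sigma$.

\medskip\noindent\textbf{Remark 1 -- Heavy tails.}
Suppose Assumption~\ref{as:1} holds with a function $M(x)$ in place of $M$, where $\E M(X)^q\le H^q$ for some $q>2$. Set the loss to zero wherever $M(x)>H(n/d)^{1/q}$. By Markov's inequality, this changes $R$ by at most $H(d/n)^{1-1/q}$ and $\sqrt V$ by at most $H(d/n)^{1/2-1/q}$. Apply Theorem~\ref{thm:oracle} to the truncated loss with $\lambda=\sigma^{-1}\sqrt{d/n}$. The expected regret is still at most $(\frac12+o(1))\sigma\sqrt{d/n}$, provided $d\to\infty$ and $\sigma/H\gg(d/n)^{1/2-1/q}$.

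\subsection{The minimax regret}

\begin{theorem}\label{thm:minimax}
In the regime (\ref{eq:regime}),
\[
\mathcal R(n,d,\sigma,M)=\Big(\frac12+o(1)\Big)\,\sigma\sqrt{\frac dn}.
\]
More precisely:
\begin{enumerate}
\item[(a)] With $\lambda=\sigma^{-1}\sqrt{d/n}$, the expected regret of $\hat\theta_\lambda$ is at most $(\frac12+o(1))\sigma\sqrt{d/n}$, uniformly over all programs satisfying Assumption~\ref{as:1} and all $P\in\mathcal P_\sigma$.
\item[(b)] Fix $\eta>0$. Far enough along the sequence, there is a loss on $\Theta=[-1,1]^d$ that satisfies Assumption~\ref{as:1} and has the following property. Every rule, under some $P\in\mathcal P_\sigma$, has regret at least $(\frac12-\eta)\sigma\sqrt{d/n}$ with probability at least $1-\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\lambda M\to0$, Theorem~\ref{thm:oracle} eventually applies for each fixed $\eta$. Integrating over $t$ bounds the expected regret by
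\[
\Big(\frac{1+\eta}2+\frac{C}{\eta d}\Big)\sigma\sqrt{\frac dn},
\]
which proves (a). Part (b) is proved in Appendix~\ref{app:lower}.
\end{proof}

\noindent\textbf{Remark 2 -- Very small variance.}
The last condition in (\ref{eq:regime}) cannot simply be dropped. Let $2\le d\le n$ and $\Theta=[-1,1]^d$, and let $v$ be a uniformly random sign vector. For each $i\le d$, let the loss be $\frac M2|\theta_i-v_i|$ with probability $1/n$, and let it be zero otherwise. Then $V(\theta^*)=0$, and each $v_i$ goes unobserved with probability at least $1/4$. Hence $\mathcal R\ge Md/(8n)$ for every $\sigma$.

\medskip
The next result shows that the usual calibrations do not attain the constant. Write $\chi^2(Q\|P_n)=P_n(dQ/dP_n-1)^2$.

\begin{proposition}\label{prop:sd}
Let $\kappa\ge0$ depend only on $(n,d,\sigma,M)$. Let $\tilde\theta$ minimize either
\[
P_n\ell_\theta+\kappa\sqrt{\Var_n(\ell_\theta)}\qquad\text{or}\qquad\sup\{Q\ell_\theta:\chi^2(Q\|P_n)\le\kappa^2\}.
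\]
In the regime (\ref{eq:regime}), the supremum of its expected regret over programs satisfying Assumption~\ref{as:1} and $P\in\mathcal P_\sigma$ is at least $(1-o(1))\sigma\sqrt{d/n}$. If $\limsup\kappa\sqrt{n/d}<1$, as for SAA, the ratio of this supremum to $\sigma\sqrt{d/n}$ tends to infinity.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The difference lies in how the penalties grow. A standard deviation penalty has a constant marginal price, which must cover the full length of the noise. It therefore also rejects every real gain of that size. A variance penalty charges little for the first units of variability and more for later ones.

\subsection{Example. Mean-CVaR portfolios}

Call $(W,P)$ \emph{admissible} if $|L_w|\le K$ on $W$ and some minimizer $w^*$ of $F$ has $s(w^*)\le s$. The regret of $w$ is now $F(w)-F(w^*)$.

\begin{theorem}\label{thm:cvar}
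Fix $s,K>0$ and $\lambda_0\ge0$. The level $\beta\in[1/2,1)$ may vary with $n$.
\begin{enumerate}
\item[(a)] Let $\hat w$ solve (PBR-tail) with $\lambda=s^{-1}\sqrt{p(1-\beta)/n}$. If $p\to\infty$ and $n(1-\beta)/p\to\infty$, then, uniformly over admissible pairs,
\[
\E F(\hat w)-F(w^*)\le\Big(\frac12+o(1)\Big)\,s\sqrt{\frac{p}{n(1-\beta)}} .
\]
\item[(b)] Fix $\eta>0$, and suppose $K/s$, $p$ and $n(1-\beta)/p$ all exceed a constant depending only on $\eta$. Then there is a polytope $W$ for which every rule, under some admissible $P$, has regret at least
\[
\Big(\frac12-\eta\Big)\,s\sqrt{\frac{p}{n(1-\beta)}}
\]
with probability at least $1-\eta$. If in addition $n(1-\beta)$ is large enough in terms of $(p,\eta,\lambda_0)$, then $W$ can be any box $\{w:w\trsp1_p=1,\ l_i\le w_i\le u_i\text{ for }i<p\}$ with $l_i<u_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cvar}.
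\end{proof}

\noindent\textbf{Remark 3 -- Sample size.}
For pure CVaR, $s$ is the standard deviation of the optimal portfolio's losses beyond its VaR. For small $\delta$, large $p$ and large $K/s$, a worst-case regret of $\delta s$ therefore takes about $p/(4\delta^2)$ tail observations. The distance between CVaR and VaR does not enter.

\section{Conclusion}

For bounded Lipschitz convex programs in the regime (\ref{eq:regime}), an optimal penalty function exists, and the sample variance is one. No rule of any kind has asymptotically smaller worst-case regret. For CVaR with bounded returns, the same role is played by the variance within the tail.

These are worst-case statements. They do not say that PBR beats SAA under every distribution, or that the minimax rule is unique. A particular constraint set may also allow smaller regret. The exact constant for fixed $d$, and for $\sigma$ comparable to $M$, remains open.

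\appendix

\section{Two uniform deviation bounds}

The first bound controls nonnegative functions. Treating each level separately avoids a factor $\log n$.

\begin{lemma}\label{lem:rel}
Let $\mathcal Z$ be a set of diameter at most $1$ in a $k$-dimensional normed space. For $z\in\mathcal Z$ let $f_z$ take values in $[0,B]$, with $|f_z-f_{z'}|\le B\|z-z'\|$. For $\tau\in(0,1]$ and $t\ge1$, with probability at least $1-e^{-t}$,
\[
P_nf_z\ge(1-\tau)Pf_z-\frac{CB(k+t)}{\tau^2n}\qquad\text{for all }z\in\mathcal Z.
\]
\end{lemma}

\begin{proof}
For $j\ge0$ put $s_j=Be^{-j\tau}$ and $\Delta_j=s_j-s_{j+1}$. Let $\mathcal N_j\subset\mathcal Z$ be a net of radius $\Delta_{j+1}/B$. By the volume bound we may take $|\mathcal N_j|\le(17e^{j\tau}/\tau)^k$. Put $y_j=t+(k+1)(j\tau+\log(17/\tau))$, so that $\sum_j|\mathcal N_j|e^{-y_j}\le e^{-t}$.

By Chernoff's bound, a fixed event $A$ satisfies $P_n(A)\ge(1-\tau)P(A)-y/(2\tau n)$ with probability at least $1-e^{-y}$. Apply this with $y=y_j$ to $\{f_{z'}>s_{j+1}\}$, for every $j$ and every $z'\in\mathcal N_j$. If $z'$ is a net point closest to $z$, then
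\[
\{f_z>s_j\}\subset\{f_{z'}>s_{j+1}\}\subset\{f_z>s_{j+2}\}.
\]
Hence, with probability at least $1-e^{-t}$, for all $z$ and $j$,
\[
P_n(f_z>s_{j+2})\ge(1-\tau)P(f_z>s_j)-\frac{y_j}{2\tau n}.
\]

Multiply by $\Delta_j$ and sum over $j$. For $f\in[0,B]$ we have
\[
\sum_j\Delta_j1\{f>s_j\}\ge e^{-\tau}f,\qquad\sum_j\Delta_j1\{f>s_{j+2}\}\le e^{2\tau}f .
\]
Also $\sum_j\Delta_j=B$ and $\sum_j\Delta_j\,j\tau\le B$. Therefore $P_nf_z\ge(1-4\tau)Pf_z-CB(k+t)/(\tau^2n)$. Replace $\tau$ by $\tau/4$.
\end{proof}

The second bound controls a linear class, with the exact constant. We use the inequality of \citet{Bousquet}. Let $S=\sup_a(P-P_n)a$ over a separable class with $|a|\le B$ and $\Var(a)\le\nu^2$. Then, with probability at least $1-e^{-t}$,
\[
S\le\E S+\sqrt{\frac{2t(\nu^2+4B\,\E S)}{n}}+\frac{2Bt}{3n}\le(1+\tau)\E S+\nu\sqrt{\frac{2t}n}+\frac{CBt}{\tau n}
\]
for every $\tau\in(0,1]$.

\begin{lemma}\label{lem:lin}
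Let $E$ be a vector space of bounded functions of dimension at most $k$. Let $\tau\in(0,1]$, $t\ge1$ and $0<\lambda\le c\tau/B$. With probability at least $1-e^{-t}$, every $a\in E$ with $|a|\le B$ satisfies
\[
(P-P_n)a\le\lambda\Var(a)+\frac{(1+C\tau)k+Ct/\tau}{4\lambda n}.
\]
\end{lemma}

\begin{proof}
Put $\rho=((1+\tau)\sqrt k+2\sqrt t)/\sqrt n$ and $\nu=\rho/(4\lambda)$. Let $S$ be the supremum of $(P-P_n)a$ over $a\in E$ with $|a|\le B$ and $\Var(a)\le\nu^2$. Expanding $a-Pa$ in an orthonormal basis and using Cauchy--Schwarz gives $\E S\le\nu\sqrt{k/n}$.

Since $\nu\ge\sqrt{t/n}/(2\lambda)$ and $\lambda B\le c\tau$, the term $CBt/(\tau n)$ is at most $(2-\sqrt2)\nu\sqrt{t/n}$. Thus $S\le\nu\rho=\rho^2/(4\lambda)$ with probability at least $1-e^{-t}$. This handles functions with $\Var(a)\le\nu^2$.

If $\Var(a)>\nu^2$, apply the bound to $\nu a/\sqrt{\Var(a)}$. This gives
\[
(P-P_n)a\le\rho\sqrt{\Var(a)}\le\lambda\Var(a)+\frac{\rho^2}{4\lambda}.
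\]
Finally, $n\rho^2\le(1+\tau)^3k+8t/\tau$.
\end{proof}

\section{Proofs of Theorems \ref{thm:oracle} and \ref{thm:valid}}\label{app:upper}

The main step is stated for approximate solutions of (\ref{eq:vi}), because the portfolio problem needs that form.

\begin{proposition}\label{prop:master}
Let Assumption~\ref{as:1} hold, and let $0<\tau\le c$, $t\ge1$ and $0<\lambda\le c\tau^3/M$. Let $u\in\Theta$. Let $g(x)$ be a measurable vector of dual norm at most $M$ such that
\[
D_\theta:=\ell_\theta-\ell_u-\ip g{\theta-u}\ge0\qquad\text{for all }\theta\in\Theta .
\]
Put $h_\theta=\ell_\theta-\ell_u/2$, and suppose that
\begin{equation}\label{eq:cond}
PD_\theta\le2\big(R(\theta)-R(u)\big)+\lambda\Var(h_\theta)\qquad\text{for all }\theta\in\Theta .
\end{equation}
Define
\[
r(\theta)=P_n(\ell_\theta-\ell_u)-\lambda\Cov_n(\ell_\theta,\ell_u-\ell_\theta)-\tau P_nD_\theta .
\]
Then, with probability at least $1-e^{-t}$, every $\theta\in\Theta$ satisfies
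\[
R(\theta)-R(u)+\tau\lambda V(\theta)\le(1+C\tau)\Big[\frac{\lambda V(u)}4+\frac{d+Ct/\tau}{4\lambda n}\Big]+2r(\theta)^+ .
\]
\end{proposition}

\begin{proof}
We drop the subscript $\theta$ from $h$ and $D$. Write $\Delta=R(\theta)-R(u)$ and
\[
a=h-D=\ell_u/2+\ip g{\theta-u}.
\]
Since $\ell_\theta=\ell_u/2+h$ and $\ell_u-\ell_\theta=\ell_u/2-h$,
\[
\Cov_n(\ell_\theta,\ell_u-\ell_\theta)=\tfrac14\Var_n(\ell_u)-\Var_n(h).
\]
This gives the identity
\begin{equation}\label{eq:id}
\begin{split}
\Delta={}&r(\theta)+\Big[\frac\lambda4\Var_n(\ell_u)+\frac12(P_n-P)\ell_u\Big]+(P-P_n)a\\
&+\big[PD-(1-\tau)P_nD\big]-\lambda\Var_n(h).
\end{split}
\end{equation}
We bound the four terms after $r(\theta)$, uniformly in $\theta$. This takes five events. We use each with $t+2$ in place of $t$, so that all hold with probability at least $1-e^{-t}$.

\emph{The comparator.} Bernstein's inequality gives
\[
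P_n(\ell_u-R(u))^2\le(1+\tau)V(u)+\frac{CM^2t}{\tau n},\qquad(P_n-P)\ell_u\le\tau\lambda V(u)+\frac{Ct}{\tau\lambda n}.
\]
So the first bracket in (\ref{eq:id}) is at most $(1+3\tau)\lambda V(u)/4+Ct/(\tau\lambda n)$.

\emph{The tangent.} The functions $a$ are bounded by $2M$ and lie in a space of dimension at most $d+1$. Since $0\le D\le2M$,
\[
\Var(a)\le(1+\tau)\Var(h)+\frac{4M}{\tau}PD .
\]
Lemma~\ref{lem:lin} with $(1-10\tau)\lambda$ in place of $\lambda$ therefore gives
\[
(P-P_n)a\le(1-9\tau)\lambda\Var(h)+\tau PD+\frac{(1+C\tau)d+Ct/\tau}{4\lambda n}.
\]

\emph{The remainder.} The functions $D$ are $2M$-Lipschitz in $\theta$. Lemma~\ref{lem:rel} and $\lambda M\le c\tau^3$ give
\[
PD-(1-\tau)P_nD\le2\tau PD+\frac{\tau(d+t)}{\lambda n}.
\]

\emph{The penalty.} Apply Lemma~\ref{lem:rel} to $(h_\theta-b)^2$, indexed by $(\theta,b)\in\Theta\times[-2M,2M]$, with $B=CM^2$. Taking $b=P_nh$ gives
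\[
\lambda\Var_n(h)\ge(1-\tau)\lambda\Var(h)-\frac{\tau(d+t)}{\lambda n}.
\]

Let $\Gamma$ denote $(1+C\tau)[\lambda V(u)/4+(d+Ct/\tau)/(4\lambda n)]$. Inserting the four bounds in (\ref{eq:id}), and then using (\ref{eq:cond}), we get
\[
\Delta\le r(\theta)+\Gamma+3\tau PD-8\tau\lambda\Var(h)\le r(\theta)+\Gamma+6\tau\Delta-5\tau\lambda\Var(h).
\]
Move the last two terms to the left and divide by $1-6\tau\in[1/2,1]$. The claim follows from $V(\theta)\le2\Var(h)+V(u)/2$, after enlarging $C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}

Put $\rho=(1+\eta)\lambda/2\le\lambda$, and let $u$ minimize $R+\rho V/2$. Put $q=1+\rho(\ell_u-R(u))$, so that $q\ge1/2$. Lemma~\ref{lem:vi} with $Q=P$ says that $P[q(\ell_\theta-\ell_u)]\ge0$ for all $\theta$. In other words, $u$ minimizes $P[q\ell_\theta]$.

Extend each $\ell(\cdot,x)$ to a convex $M$-Lipschitz function on $\R^d$ by inf-convolution with $M\|\cdot\|$. The subdifferential of the expectation of such functions consists of the expectations of measurable selections of their subdifferentials [\citet{Bertsekas}]. So there is a measurable $g(x)\in\partial\ell(u,x)$ with $P[q\ip g{\theta-u}]\ge0$ on $\Theta$. Then
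\[
\tfrac12PD_\theta\le P[qD_\theta]\le P[q(\ell_\theta-\ell_u)]=R(\theta)-R(u)+\rho\,\Cov(\ell_u,\ell_\theta-\ell_u).
\]
The covariance equals $\frac12\Var(h_\theta)-\frac12\Var(h_\theta-\ell_u)$, which is at most $\frac12\Var(h_\theta)$. Hence (\ref{eq:cond}) holds.

Lemma~\ref{lem:vi} with $Q=P_n$ gives $r(\hat\theta_\lambda)\le0$. Apply Proposition~\ref{prop:master} with $\tau=\eta/C$ for a large enough absolute constant $C$. \qed

\subsection{Proof of Theorem \ref{thm:valid}}

Condition on the training sample. The empirical Bernstein inequality of \citet[Theorem 4]{MP} states that, with probability at least $1-2e^{-t'}$,
\[
R(\hat\theta_\lambda)\le\bar R_\lambda+(2t'\bar V_\lambda/m)^{1/2}+CMt'/m .
\]
Two applications of the ordinary Bernstein inequality show that, with probability at least $1-2e^{-t'}$, the right side is at most
\[
R(\hat\theta_\lambda)+C\big(t'V(\hat\theta_\lambda)/m\big)^{1/2}+CMt'/m\le R(\hat\theta_\lambda)+c\eta\lambda V(\hat\theta_\lambda)+\frac{Ct'}{\eta^2\lambda n}.
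\]
Combine these bounds with Theorem~\ref{thm:oracle} at level $t'$, noting that $n-m\ge(1-3\eta/2)n$. A union bound shows that, with probability at least $1-e^{-t}$,
\[
R(\hat\theta)\le R(\theta)+(1+C\eta)\Big[\frac{\lambda V(\theta)}4+\frac{d'}{4\lambda n}\Big]\qquad\text{for all }\theta\in\Theta,\ \lambda\in\Lambda .
\]

The bracket is smallest at $\lambda^*=(d'/(nV(\theta)))^{1/2}$, and $\lambda^*\ge1/(M\sqrt n)\ge\min\Lambda$. If $\lambda^*\le\max\Lambda$, some grid point is within a factor $1+\eta$ of it. Otherwise take $\lambda=\max\Lambda$, where the bracket is at most $d'/(2\lambda n)\le CMd'/(\eta^3n)$. \qed

\section{Lower bounds}\label{app:lower}

Let $m$ be a sample size and put $k=m/d$. For $v\in[-\sqrt k,\sqrt k]^d$, let $P_v$ be the law of a pair $(I,S)$, where $I$ is uniform on $\{1,\dots,d\}$ and $S\in\{-1,1\}$ has $\E[S\mid I]=v_I/\sqrt k$.

\begin{lemma}\label{lem:code}
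For every $\eta>0$ there are $A\ge1$ and $k_0$ with the following property. If $d\ge k_0$ and $k\ge k_0$, there is a finite set $\mathcal C\subset[-A,A]^d$ of vectors with $|v|^2=d$ such that every rule $\hat\vartheta$ with values in $\mathrm{conv}\,\mathcal C$, based on $m$ iid draws from $P_v$, satisfies
\[
\max_{v\in\mathcal C}\ P_v\Big(\ip{\hat\vartheta}{v}\le\big(\tfrac12+\eta\big)d\Big)\ge1-\eta .
\]
\end{lemma}

\begin{proof}
Fix $\delta\in(0,0.1]$. It suffices to argue along an arbitrary sequence with $d\to\infty$ and $k\to\infty$. Below, ``with high probability'' means with probability tending to one.

\emph{Step 1: the code.} Let $G\sim\mathcal N(0,I_d)$. The vector $\sqrt d\,G/|G|$ is uniform on the sphere of radius $\sqrt d$. It lies in $[-A,A]^d$ if $\|G\|_\infty\le A/2$ and $|G|^2\ge d/4$. Choose $A$ so that
\[
P(|G_1|\le A/2)\ge e^{-\delta/2},\qquad\E\big[G_1^2\bigm||G_1|\le A/2\big]\ge1/2 .
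\]
By the law of large numbers, the cube then contains a fraction at least $e^{-\delta d}$ of the sphere for large $d$.

Draw $v^1,\dots,v^N$ independently and uniformly from this part of the sphere, with $N=\lceil2^{d/2}e^{\delta d}\rceil$. Draw $J$ uniformly from $\{1,\dots,N\}$, put $v=v^J$, and draw the sample from $P_v$. Let $\mathcal F$ be the $\sigma$-field generated by the code and the sample.

\emph{Step 2: a summary statistic.} Let $n_i$ be the number of observations with $I=i$. Let $y_i$ be the sum of their signs divided by $\sqrt{n_i}$, with $y_i=0$ if $n_i=0$.

Given $v$ and the counts, the $y_i$ are independent. They have means $v_i\sqrt{n_i/k}$, variances $(1-v_i^2/k)1\{n_i>0\}$, and bounded fourth central moments. Moreover
\[
\E\big(\sqrt{n_i/k}-1\big)^2\le\E(n_i/k-1)^2\le1/k .
\]
Chebyshev's inequality gives $\ip yv/d\to1$ and $|y|^2/d\to2$ in probability. With $z=v-y/2$, it follows that
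\begin{equation}\label{eq:lln}
\ip yv/d\to1,\qquad|y|^2/d\to2,\qquad\ip zy/d\to0,\qquad|z|^2/d\to1/2 .
\end{equation}

\emph{Step 3: the codeword cannot be identified.} Let $\mathcal L_v$ be the likelihood ratio of the sample under $P_v$ against $P_0$. It is the product of the terms $1+Sv_I/\sqrt k$. Under $P_v$, $\log\mathcal L_v$ has mean $d/2+O(dA^4/k)$ and variance at most $4d$. By (\ref{eq:lln}), with high probability
\begin{equation}\label{eq:typ}
\log\mathcal L_v\le|y|^2/4+\delta d/2 .
\end{equation}
Under $P_0$ and given the counts, the $y_i$ are independent and $1$-sub-Gaussian. Therefore
\[
\E_0e^{y_i^2/4}=\E\,e^{y_iG_1/\sqrt2}\le\E\,e^{G_1^2/4}=\sqrt2
\]
conditionally on the counts, and $\E_0e^{|y|^2/4}\le2^{d/2}$.

Let $J'$ be drawn from the conditional law of $J$ given $\mathcal F$, independently of $J$ given $\mathcal F$. It is a randomized function of the code and the sample. Changing measure to $P_0$, the probability that $J'=J$ and (\ref{eq:typ}) holds is at most
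\[
\frac1N\sum_{j=1}^N\E_0\Big[1\{J'=j\}\,e^{|y|^2/4+\delta d/2}\Big]\le\frac{2^{d/2}e^{\delta d/2}}N\le e^{-\delta d/2}.
\]
Hence $J'\ne J$ with high probability.

\emph{Step 4: the other codewords.} For a unit vector $e$ and $\gamma>0$, the cap $\{x:\ip xe\ge\gamma\}$ occupies a fraction at most $(2\gamma)^{-d}$ of the unit sphere. Indeed, the segments joining its points to the origin lie in the ball with center $e/(2\gamma)$ and radius $1/(2\gamma)$.

The codewords $v^j$ with $j\ne J$ are independent of $v$ and the sample. Let $b\ne0$ be any function of $v$ and the sample. A union bound with $\gamma=e^{3\delta}/\sqrt2$ gives
\[
P\Big(\max_{j\ne J}\ip{v^j}b\ge e^{3\delta}|b|\sqrt{d/2}\Big)\le Ne^{\delta d}\big(\sqrt2e^{3\delta}\big)^{-d}\le2e^{-\delta d}.
\]
Take $b=y\pm\sqrt\delta\,z$. By (\ref{eq:lln}), $|b|^2/d\to2+\delta/2$. Since $e^{3\delta}\sqrt{1+\delta/4}<1+4\delta$, with high probability
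\begin{equation}\label{eq:others}
\ip{v^j}y+\sqrt\delta\,|\ip{v^j}z|\le(1+4\delta)d\qquad\text{for all }j\ne J .
\end{equation}
In particular, by (\ref{eq:lln}), the event
\[
\mathcal E=\Big\{\max_{j\le N}\ip{v^j}y\le(1+4\delta)d,\ \ |z|^2\le d\Big\}
\]
has high probability.

\emph{Step 5: no direction predicts $z$.} The pairs (code and sample, $J'$) and (code and sample, $J$) have the same law. Hence $\ip{v^{J'}}y/d\to1$. By Step 3 we may take $j=J'$ in (\ref{eq:others}), which gives $|\ip{v^{J'}}z|\le4\sqrt\delta\,d+o_P(d)$. Put $z'=v^{J'}-y/2$. Using (\ref{eq:lln}) again, $|\ip z{z'}|\le5\sqrt\delta\,d$ with high probability.

Let $\bar z=z1\{|z|^2\le d\}$, define $\bar z'$ likewise, and put $Q=\E[\bar z\bar z\trsp\mid\mathcal F]$. Given $\mathcal F$, the vectors $\bar z$ and $\bar z'$ are iid. So the Frobenius norm of $Q$ satisfies
\[
\E\|Q\|_F^2=\E\ip{\bar z}{\bar z'}^2\le(25\delta+o(1))d^2 .
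\]
Any rule $\hat\vartheta$ with values in the convex hull has $|\hat\vartheta|^2\le d$ and is independent of $J$ given $\mathcal F$. Therefore $\E[\ip{\hat\vartheta}{\bar z}^2\mid\mathcal F]\le d\|Q\|_F$.

On $\mathcal E$ we have
\[
\ip{\hat\vartheta}v=\tfrac12\ip{\hat\vartheta}y+\ip{\hat\vartheta}{\bar z}\le(\tfrac12+2\delta)d+\ip{\hat\vartheta}{\bar z}.
\]
By Markov's inequality, given the code, the probability that $\ip{\hat\vartheta}v>(\frac12+2\delta+\delta^{1/8})d$ is at most
\[
P(\mathcal E^c\mid\text{code})+\delta^{-1/4}d^{-1}\,\E\big[\|Q\|_F\bigm|\text{code}\big].
\]
This quantity does not depend on the rule, and its mean is at most $5\delta^{1/4}+o(1)$. Fix a code for which it is at most $6\delta^{1/4}$. The bound holds on average over $J$, hence for some codeword. Choosing $\delta$ small in terms of $\eta$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}(b)}

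Apply Lemma~\ref{lem:code} with $m=n$, and put $\Theta_0=\mathrm{conv}\,\mathcal C$. For $\theta\in[-1,1]^d$ write $\vartheta=A\theta$, and define
\[
\ell(\theta,(I,S))=-\sigma S\vartheta_I+\frac{\sigma}{\sqrt n}\dist(\vartheta,\Theta_0),
\]
where the distance is Euclidean. Assumption~\ref{as:1} holds with the norm $\|\cdot\|_\infty/2$ as soon as $4A\sigma\le M$, which is eventually true.

Under $P_v$ with $v\in\mathcal C$,
\[
R=-\sigma\sqrt{\frac dn}\,\frac{\ip\vartheta v}{d}+\frac\sigma{\sqrt n}\dist(\vartheta,\Theta_0).
\]
The first term is $(\sigma/\sqrt n)$-Lipschitz in $\vartheta$. So replacing $\vartheta$ by its projection $\Pi\vartheta$ on $\Theta_0$ does not increase $R$. Hence $\vartheta=v$ is optimal, and its variance is at most $\sigma^2|v|^2/d=\sigma^2$.

The regret of any rule is at least $\sigma\sqrt{d/n}\,(1-\ip{\Pi\hat\vartheta}v/d)$. Apply Lemma~\ref{lem:code} to $\Pi\hat\vartheta$. \qed

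\subsection{Proof of Proposition \ref{prop:sd}}

Fix $\eta\in(0,1/4)$ and put $\kappa_0=(1-\eta)\sqrt{d/n}$. Both objectives are nondecreasing in $\kappa$. Both lie between $P_n\ell_\theta$ and $P_n\ell_\theta+\kappa\sqrt{\Var_n(\ell_\theta)}$.

\emph{Case I: $\kappa\ge\kappa_0$.} Let $\Theta$ be the segment $[0,1]$ and let $S$ be a fair sign. Take $\ell=\sigma\theta(S-\mu)$ with $\mu=(1-2\eta)\sqrt{d/n}$. The optimum is $\theta=1$, with variance $\sigma^2$.

With high probability, the weights $1+\kappa_0(S-P_nS)/\sqrt{\Var_n(S)}$ are nonnegative. Both objectives are then at least
\[
\sigma\theta\big(P_nS-\mu+\kappa_0\sqrt{\Var_n(S)}\big),
\]
and both vanish at $\theta=0$. Since $P_nS=O_P(n^{-1/2})$ and $d\to\infty$, the slope is positive with high probability. Then $\tilde\theta=0$, and the regret is $(1-2\eta)\sigma\sqrt{d/n}$.

\emph{Case II: $\kappa<\kappa_0$.} Let $\Theta=[-1,1]^d$ and $(I,S)\sim P_0$, and take
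\[
\ell=\frac M4\Big(\frac{\mu|\theta|}{\sqrt d}-S\theta_I\Big),\qquad\mu=\frac\eta4\sqrt{\frac dn}.
\]
The optimum is $\theta=0$, with variance zero.

Define $n_i$ and $y_i$ as in Lemma~\ref{lem:code} with $m=n$. Put $B^2=12/\eta$ and $\theta_i^\circ=y_i1\{|y_i|\le B\}/B$, and let $\omega=B|\theta^\circ|/\sqrt d$. Given $n_i>0$, the variable $y_i$ has variance $1$ and fourth moment at most $3$. Hence $1-\eta/4-o_P(1)\le\omega^2\le1+o_P(1)$. Since $\E|n_i/k-1|\to0$,
\[
P_n(S\theta^\circ_I)=\sqrt{\frac dn}\,\frac{\omega^2+o_P(1)}B,\qquad\Var_n(S\theta_I^\circ)\le\frac{\omega^2+o_P(1)}{B^2}.
\]
So the objective at $\theta^\circ$ is at most
\[
\frac{M\omega}{4B}\sqrt{\frac dn}\Big(\frac\eta4-\omega+1-\eta+o_P(1)\Big).
\]
With high probability this is below $-c_\eta M\sqrt{d/n}$, for some $c_\eta>0$ depending only on $\eta$.

On the other hand, $\sum_in_iy_i^2\le2n$ with probability at least $1/2$. On that event, Cauchy--Schwarz shows that the objective is at least $-\frac M4|\theta|\sqrt{2/n}$ for every $\theta$. Hence $|\tilde\theta|\ge c_\eta\sqrt d$ with probability at least $1/3$. The expected regret is then at least $c_\eta\eta M\sqrt{d/n}/48$, which is of larger order than $\sigma\sqrt{d/n}$.

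Both claims follow, since $\eta$ is arbitrary. \qed

\section{Proof of Theorem \ref{thm:cvar}}\label{app:cvar}

\subsection{Upper bound}

\emph{An extended loss.} The dual representation of CVaR gives
\[
F(w)=\max\big\{\eps^{-1}P[qL_w]+\lambda_0PL_w:\ 0\le q\le1,\ Pq=\eps\big\}.
\]
The set of such $q$ is convex and weakly compact. By the minimax theorem, there is a $q^*$ for which $(w^*,q^*)$ is a saddle point. Attach an independent uniform variable $U$ to each observation, for the analysis only, and put $T=\{U\le q^*(X)\}$. Then $T$ is a tail event of $w^*$, and
\begin{equation}\label{eq:saddle}
\E[L_w\mid T]+\lambda_0\E L_w\ge F(w^*)\qquad\text{for all }w\in W .
\end{equation}

Let $\alpha^*$ be the VaR of $w^*$, and let $\ell^*$ be the loss (\ref{eq:cvarloss}) at $\theta^*=(\alpha^*,w^*)$. Put
\[
e=1_T-\eps,\qquad b^*=\E[\ell^*\mid T]-\E[\ell^*\mid T^c]\in[0,2M_0],\qquad\tilde\ell_{(\theta,b)}=\ell_\theta-be .
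\]
The loss $\tilde\ell$ satisfies Assumption~\ref{as:1} with dimension at most $p+1$ and $M=3M_0$. Its mean is $R(\theta)$. At $u=(\theta^*,b^*)$ its variance is
\[
\eps\Var(\ell^*\mid T)+(1-\eps)\Var(\ell^*\mid T^c)=s(w^*)^2/\eps .
\]

The affine function $\alpha+\eps^{-1}1_T(L_w-\alpha)+\lambda_0L_w-be$ lies below $\tilde\ell$, touches it at $u$, and is $M$-Lipschitz. The remainder is
\[
D_\theta=\zeta_\theta-\eps^{-1}1_T(L_w-\alpha)\ge0 .
\]
By (\ref{eq:saddle}), $PD_\theta\le R(\theta)-R(\theta^*)$. Thus (\ref{eq:cond}) holds for $\tilde\ell$.

\emph{The observable penalty.} Put $\varphi_\theta=\ell_\theta-(1+\lambda_0)\alpha$, so that $|\varphi_\theta|\le M_0$. Direct substitution gives
\[
\psi_\theta-\varphi_\theta e=\zeta_\theta1_{T^c}+\lambda_0\eps D_\theta\in[0,(1+\lambda_0)D_\theta].
\]
Since $\Cov_n(\ell_\theta,e)=P_n(\varphi_\theta e)-P_n\varphi_\theta\,P_ne$, we obtain
\begin{equation}\label{eq:proxy}
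\begin{split}
|P_n\psi_\theta-\Cov_n(\ell_\theta,e)|&\le(1+\lambda_0)P_nD_\theta+M_0|P_ne|,\\
|\eps(1-\eps)-\Var_n(e)|&\le|P_ne| .
\end{split}
\end{equation}

\emph{Optimality conditions.} We have $\lambda M_0=O(\sqrt{p/(n\eps)})\to0$. The function $\psi_\theta$ equals $(1-\eps+\lambda_0\eps)\ell_\theta$ plus an affine function of $\theta$. For fixed $b$, the objective of (PBR-tail) is therefore an affine function of $\theta$ plus a convex function of $\ell_\theta$. The latter is nondecreasing once $2\lambda M_0(2+\lambda_0)\le1$. So the problem is convex in $\theta$, and the argument of Lemma~\ref{lem:vi} applies.

Write hats for values at the solution and stars for values at $u$. Optimality in $\theta$ and in $b$ gives
\begin{align*}
P_n(\hat\ell-\ell^*)&\le\lambda\big[\Cov_n(\hat\ell,\ell^*-\hat\ell)-\hat b\,P_n(\psi^*-\hat\psi)\big],\\
0&\le\lambda(b^*-\hat b)\big(\eps(1-\eps)\hat b-P_n\hat\psi\big).
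\end{align*}
Add the two inequalities. On the right, replace each $P_n\psi_\theta$ by $\Cov_n(\ell_\theta,e)$, and replace $\eps(1-\eps)$ by $\Var_n(e)$. The right side becomes exactly
\[
\lambda\Cov_n\big(\tilde\ell_{(\hat\theta,\hat b)},\ \tilde\ell_u-\tilde\ell_{(\hat\theta,\hat b)}\big).
\]
The cost of the replacement is controlled by (\ref{eq:proxy}), with $D_{\theta^*}=0$. Passing from $\ell$ to $\tilde\ell$ on the left costs at most $2M_0|P_ne|$. So the quantity $r$ of Proposition~\ref{prop:master}, computed for $\tilde\ell$, satisfies
\[
r(\hat\theta,\hat b)\le\big(C(1+\lambda_0)\lambda M_0-\tau\big)P_nD_{\hat\theta}+C(\lambda M_0^2+M_0)|P_ne| .
\]
For fixed $\tau$, this is eventually at most $CM_0|P_ne|$. Its mean is at most $CM_0\sqrt{\eps/n}=O((n\eps)^{-1/2})$.

Apply Proposition~\ref{prop:master}, integrate over $t$, and use $F(\hat w)\le R(\hat\theta)$. We get
\[
\E F(\hat w)-F(w^*)\le(1+C\tau)\Big[\frac{\lambda s^2}{4\eps}+\frac{p+C/\tau}{4\lambda n}\Big]+O\big((n\eps)^{-1/2}\big).
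\]
With the stated $\lambda$, the bracket is $(\frac12+o(1))s\sqrt{p/(n\eps)}$. The last term is of smaller order because $p\to\infty$. Since $\tau$ is arbitrary, (a) follows. \qed

\subsection{Lower bound}

It suffices to prove (b) with $C\eta$ in place of $\eta$, for small $\eta$. Put $d=p-1$, $m=\lceil(1+\eta)n\eps\rceil$ and $k=m/d$. Take $\mathcal C$ and $A$ from Lemma~\ref{lem:code}, and put $\Theta_0=\mathrm{conv}\,\mathcal C$. Assume $K\ge2As$.

Identify the budget hyperplane with $\R^d$ by an affine bijection $w\leftrightarrow\vartheta$. Every affine function of $\vartheta$ equals $-w\trsp x$ for some return vector $x$. We may therefore specify a market by listing affine losses and their probabilities.

\emph{A polytope.} Let $W$ correspond to $\Theta_0$, and put $s'=s/(1+\lambda_0\eps)$. With probability $\eps$ there is a crash, with loss
\[
L=s'(A-S\vartheta_I)\in[0,2As],\qquad(I,S)\sim P_v .
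\]
Otherwise $L=0$. The crash is a tail event of every portfolio in $W$, so
\[
F=s\Big(A-\frac{\ip\vartheta v}{d\sqrt k}\Big).
\]
The optimum is $\vartheta=v$, and (\ref{eq:s}) gives $s(w^*)\le s$.

When $n\eps$ is large, the sample contains at most $m$ crashes with probability at least $1-\eta$. On that event, any portfolio rule can be simulated from $m$ draws of $P_v$ and independent randomness. By Lemma~\ref{lem:code}, for some $v\in\mathcal C$ its regret is at least $(\frac12-\eta)s\sqrt{d/m}$ with probability at least $1-2\eta$. This proves the first claim.

\emph{A box.} Choose the bijection so that the box becomes $[-A,A]^d$. We enforce the constraint $\vartheta\in\Theta_0$ approximately, through rare scenarios.

Let $\mathcal A$ be a finite symmetric $\eta/(4A)$-net of the unit sphere, and put $H(a)=\max_{\vartheta\in\Theta_0}\ip a\vartheta$. Suppose $\vartheta$ is in the box and $\dist(\vartheta,\Theta_0)>\eta\sqrt d$. Approximating the unit vector along $\vartheta-\Pi\vartheta$ by a net point gives $a\in\mathcal A$ with $\ip a\vartheta-H(a)\ge\eta\sqrt d/2$.

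Fix a small $\delta\in(0,\eta)$. Let the crash above have probability $(1-\delta)\eps$. For each $a\in\mathcal A$, with probability $\delta\eps/|\mathcal A|$, let the loss be $s(\ip a\vartheta-H(a))/\sqrt d$. Otherwise let the loss be zero. All losses are bounded by $2As$ in absolute value.

We have $P(L>0)\le\eps\le P(L\ge0)$, so $CVaR(L;\beta)=\eps^{-1}\E L^+$. By the symmetry of $\mathcal A$, the new scenarios add only a constant to $\E L$. Hence
\[
F=\text{const}-(1-\delta)\frac{s\ip\vartheta v}{d\sqrt k}+\frac{\delta s}{|\mathcal A|\sqrt d}\sum_{a\in\mathcal A}\big(\ip a\vartheta-H(a)\big)^+ .
\]
The last term vanishes on $\Theta_0$. It is at least $\delta\eta s/(2|\mathcal A|)$ when $\dist(\vartheta,\Theta_0)>\eta\sqrt d$. The middle term varies over the box by at most $2As/\sqrt k$.

So if $k$ is large in terms of $(d,\eta,\delta)$, every $\vartheta$ at distance more than $\eta\sqrt d$ from $\Theta_0$ has regret at least $s/\sqrt k$. Every other $\vartheta$ has regret at least
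\[
F(\vartheta)-F(v)\ge(1-\delta)\frac s{\sqrt k}\Big(1-\eta-\frac{\ip{\Pi\vartheta}v}d\Big).
\]
Lemma~\ref{lem:code}, applied to $\Pi\hat\vartheta$ as before, gives regret at least $(\frac12-C\eta)s/\sqrt k$ with probability at least $1-2\eta$.

It remains to check admissibility. An optimum lies within $\eta\sqrt d$ of $\Theta_0$, so $|\vartheta^*|\le(1+\eta)\sqrt d$. It has a tail event consisting of the crash and a further event of probability $\delta\eps$. Off this tail event, the loss is nonzero with probability at most $\delta\eps$. Therefore
\[
s(w^*)^2\le s^2\big[(1+\eta)^2+C(1+\lambda_0)^2A^2\delta\big]\le s^2(1+2\eta)^2
\]
for small $\delta$. Dividing all losses by $1+2\eta$ makes the market admissible and changes the regret by that factor. \qed

\end{document}
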